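# Near-optimal gradient complexity of approximate KKT points in standard quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard quadratic optimization problem (StQP) asks for the minimum of a possibly indefinite quadratic form over the standard simplex in $\mathbb R^n$. First-order methods see the matrix only through matrix-vector products. For matrices with entries in $[-1,1]$ and large $n$, we determine up to logarithmic factors how many products are needed to reach a KKT (Frank–Wolfe) gap of at most $\varepsilon$. Other computations are not counted. We give a randomized method that uses $O(\varepsilon^{-4/3}\ln^{2/3}n\,\ln^2(1/\varepsilon))$ products in expectation. Conversely, for small $\varepsilon$ and $n\ge\varepsilon^{-100}$, every randomized method needs $\Omega(\varepsilon^{-4/3}/\ln(1/\varepsilon))$ sequential rounds in the worst case, even with $n^{1/10}$ products per round. Both bounds carry over to the unconstrained quotient and quartic formulations of StQPs.

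**Key Words:** standard quadratic optimization, oracle complexity, copositivity, unconstrained formulation.

## 1 Introduction and preliminaries

### 1.1 Standard quadratic optimization problems and first-order methods

Let $\mathcal A_n$ be the set of symmetric $n\times n$ matrices with entries in $[-1,1]$. For $A\in\mathcal A_n$ we study the StQP

$$\min\{\varphi(y)=\tfrac12y^\top Ay:\ y\in\Delta\},\qquad \Delta=\{y\in\mathbb R^n_+:\ e^\top y=1\}.\tag{1}$$

Here $e$ is the all-ones vector, and $e_i$ will denote a unit vector. For an index set $I$, the vector $y_I$ agrees with $y$ on $I$ and vanishes elsewhere, and $y(I)=e^\top y_I$ is its *mass*.

Bomze, Grippo and Palagi [2] replace (1) by the unconstrained minimization of

$$f(x)=\frac{\varphi(Xx)}{\|x\|^4}\qquad\text{or}\qquad \Psi(x)=\tfrac12\varphi(Xx)+\tfrac12\gamma\|x\|^4-\|x\|^2,\tag{2}$$

where $X=\operatorname{Diag}(x)$ and $\gamma$ makes $\frac12A+\gamma ee^\top$ strictly copositive. Their purpose is to apply fast gradient methods to large instances, and they compare the two formulations numerically. Each gradient costs one product of $A$ with a vector. This raises the question of how few products any formulation, combined with any method, can get by with.

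Both functions in (2) may have stationary points that do not correspond to Karush-Kuhn-Tucker (KKT) points of (1). We therefore measure accuracy in the original problem, by the gap defined in Section 1.2.

The Frank–Wolfe method reaches gap $\varepsilon$ with $O(\varepsilon^{-2})$ products [9]. We know of no better exponent in the literature among bounds with at most logarithmic dependence on $n$. Ye's interior point method [15] has a nearly linear dependence on $1/\varepsilon$, but it uses the whole matrix and depends polynomially on $n$. Finding an exact KKT point of (1) is CLS-complete [6].

For unconstrained functions with Lipschitz derivatives up to order three, the gradient norm can be reduced to $\varepsilon$ with about $\varepsilon^{-5/3}$ gradients [3], which is optimal for deterministic methods [16]. Applied to (2), this does not exclude spurious points. For other feasible sets and normalizations, deterministic methods are known to need $\Omega(\varepsilon^{-2})$ gradients despite higher-order smoothness [17].

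The closest precedent concerns zero-sum games, where the optimal number of products is $\varepsilon^{-2/3}$ up to logarithms. The upper bound is due to Karmarkar, O'Carroll and Sidford [7] and the deterministic lower bound to Kornowski and Shamir [8]; see [14] for randomized methods.

We show that the exponent for the nonconvex problem (1) is $4/3$. Section 2 gives a randomized method with $O(\varepsilon^{-4/3}\ln^{2/3}n\,\ln^2(1/\varepsilon))$ expected products (Theorem 7). Section 3 proves the lower bound $\Omega(\varepsilon^{-4/3}/\ln(1/\varepsilon))$ for all randomized methods when $\varepsilon$ is small and $n\ge\varepsilon^{-100}$ (Theorem 12). Section 4 returns to the formulations (2). Throughout, arithmetic is exact and only products with $A$ are counted.

### 1.2 Approximate optimality conditions for StQP

For $y\in\Delta$ put

$$\operatorname{gap}_A(y)=y^\top Ay-\min_i(Ay)_i ,$$

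and call $y$ an *$\varepsilon$-KKT point* if $\operatorname{gap}_A(y)\le\varepsilon$. With the multiplier $\lambda=-2\varphi(y)$, this means $Ay+\lambda e\ge-\varepsilon e$, while $y^\top(Ay+\lambda e)=0$. For $\varepsilon=0$ these are the KKT conditions. Equivalently, $(y,y)$ is an $\varepsilon$-Nash equilibrium of the game in which both players have payoff matrix $-A$.

**Proposition 1 (Transfer of mass)** *Let $A$ be symmetric and $y\in\Delta$. If $0\le z\le y$, $z'\ge0$ and $e^\top z=e^\top z'$, then $(z-z')^\top Ay\le\operatorname{gap}_A(y)$.*

**Proof.** The vector $s=Ay-\min_i(Ay)_i\,e$ is nonnegative, and $(z-z')^\top Ay=(z-z')^\top s\le y^\top s=\operatorname{gap}_A(y)$. □

## 2 A method based on copositivity

As in [1, 2], we shift $A$ by a multiple of $ee^\top$ and work on the nonnegative orthant. Here the shift is chosen so that any violation of copositivity lowers the objective by a multiple of $\varepsilon$. We show that about $\varepsilon^{-1/3}$ products yield either such a decrease, in expectation and up to logarithms, or an $\varepsilon$-KKT point.

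Assuming a property until it is refuted follows [3, 7]. The auxiliary problems below resemble entropy-regularized boosting [13], and the quadratic correction of the weights comes from online learning [5, 12].

### 2.1 Description of the method

Let $n\ge2$ and $0<\varepsilon\le\frac12$, and put

$$\theta=\frac{\varepsilon}{60},\quad \omega=\max\{38,\ln(n+1)\},\quad \tau=\frac\theta\omega,\quad T=\big\lceil(\omega^2/\theta)^{1/3}\big\rceil,\quad N=\lceil80T\ln(1/\theta)\rceil .$$

The method works in phases. A phase starts from a point $y\in\Delta$ and uses

$$Q=\tfrac13\big(A-(y^\top Ay-3\theta)ee^\top\big),\qquad q(u)=u^\top Qu .$$

Then $|Q_{ij}|\le1$ and $q(y)=\theta$. For nonzero $u\ge0$, the point $\hat u=u/e^\top u$ satisfies

$$\hat u^\top A\hat u=y^\top Ay-3\theta+3q(\hat u),\qquad \operatorname{gap}_A(\hat u)=3\operatorname{gap}_Q(\hat u).\tag{3}$$

We call $u$ a *descent vector* if $q(u)\le0$. When a phase returns one, the next phase starts from $\hat u$.

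**Lemma 2 (Truncation)** *Let $z\ge0$ be nonzero, $h=Qz$ and $\rho=q(z)$. If $\rho>0$, put $a_i=h_i/\sqrt\rho$ when $h_i\le2\sqrt\rho$, and $a_i=0$ otherwise. Then either a descent vector can be computed from $z$ and $h$, or $\rho>0$ and*

$$-1\le a_i\le2\ \text{ for all } i,\qquad h\ge\sqrt\rho\,a,\qquad z^\top a\ge\sqrt\rho/3 .\tag{4}$$

**Proof.** If $\rho\le0$, take $z$. If $h_i<-\sqrt\rho$ for some $i$, then $q(z+\sqrt\rho\,e_i)\le2\rho+2\sqrt\rho\,h_i<0$.

Otherwise let $I=\{i:h_i>2\sqrt\rho\}$ and $m=z_I^\top h$, so that $z(I)\le m/(2\sqrt\rho)$. If $m>2\rho/3$, then $\lambda=2\rho/(3m)<1$ and

$$q(z-\lambda z_I)\le\rho-2\lambda m+\lambda^2z(I)^2\le\rho-\tfrac43\rho+\tfrac19\rho<0 .$$

In the remaining case $z^\top a=(\rho-m)/\sqrt\rho\ge\sqrt\rho/3$, and (4) holds. □

A phase generates vectors $z_1,z_2,\dots$ with $\rho_s=q(z_s)>0$. For nonnegative coefficients $c$ we write

$$p(c)=y+\sum_sc_sz_s,\qquad P(c)=\sum_s\rho_sc_s^2 .$$

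**One phase.** Compute $Qy$ and set $b=0\in\mathbb R^n$. For $t=1,2,\dots$ do the following.

1. Let $c^t$ be the minimizer and $F_t$ the minimum value, over $c\in\mathbb R^{t-1}_+$, of the coercive convex function
$$\tau\ln Z(c)+P(c),\qquad Z(c)=1+\sum_i\exp\big(-(Qp(c))_i/\tau-b_i\big).$$
If $F_t\le8\theta$, take *exit A*.

2. Put $(z_t)_i=\exp\big(-(Qp(c^t))_i/\tau-b_i\big)/Z(c^t)$. Compute $h_t=Qz_t$ and apply Lemma 2. If it gives a descent vector, return that vector. Otherwise it gives $\rho_t>0$ and a vector $a_t$ satisfying (4).

3. Let $S=\{i:16b_i\ge600\}$. Call step $t$ *flat* if $\rho_t\le TF_t^2/(4\theta)$. Otherwise call it *regular* if $z_t(S)\le\sqrt{\rho_t}/6$, and *saturated* if not. In a regular step, add $a_{t,i}^2/16$ to $b_i$ for every $i\notin S$.

4. After $T$ flat steps take *exit B*. After $N$ saturated steps take *exit C*.

The outputs at the three exits are specified in Propositions 5 and 6. Each step needs one product. We always have $0\le b_i\le38$ and $e^\top z_t<1$. The set $S$ only grows, and $F_t$ is nonincreasing in $t$. Every completed step has $F_t>8\theta$, so regular and saturated steps satisfy

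$$\sqrt{\rho_t}>\tfrac12F_t\sqrt{T/\theta}>4\sqrt{T\theta}.\tag{5}$$

### 2.2 Descent vs. KKT points: analysis of a phase

The following inequality takes the place of convexity.

**Lemma 3 (Basic inequality)** *For all nonnegative coefficients $c$ indexed by completed steps,*

$$q(p(c))\le\theta+P(c)-2\sum_tc_t\big(F_t-\theta-P(c)\big).\tag{6}$$

**Proof.** Write $P_t=P(c^t)$. The optimality conditions in step $t$ give

$$z_t^\top Qz_s\le2\rho_sc^t_s\quad(s<t),\qquad \sum_{s<t}c^t_s\,z_t^\top Qz_s=2P_t .$$

The probability vector $(1-e^\top z_t,\,z_t)$ has entropy at most $\ln(n+1)$. Since $b\ge0$, this gives

$$F_t-P_t=\tau\ln Z(c^t)\le-z_t^\top Qp(c^t)+\theta .$$

Hence $z_t^\top Qy\le\theta-F_t-P_t$. Moreover,

$$\sum_{s<t}c_s\,z_t^\top Qz_s\le2\sum_{s<t}\rho_sc_sc^t_s\le P(c)+P_t .$$

Inserting both bounds into

$$q(p(c))=\theta+P(c)+2\sum_tc_t\Big(z_t^\top Qy+\sum_{s<t}c_s\,z_t^\top Qz_s\Big)$$

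proves (6). □

**Lemma 4 (Regular steps)** *A phase has at most $N$ regular steps.*

**Proof.** Let step $t$ be regular, and append the coefficient $\tau/(4\sqrt{\rho_t})$ to $c^t$. This adds $\tau^2/16$ to $P$.

Put $x_i=a_{t,i}/4\in[-\frac14,\frac12]$. By (4) and the update of $b$, the $i$th exponential in $Z$ is multiplied by at most

$$\exp(-x_i-x_i^2)\le1-x_i\quad(i\notin S),\qquad \exp(-x_i)\le1-x_i+\tfrac14\quad(i\in S).$$

So $Z$ is multiplied by at most $1-\frac14z_t^\top a_t+\frac14z_t(S)\le1-\sqrt{\rho_t}/24$. By (5) we have $\sqrt{\rho_t}\ge4\tau$, and therefore

$$F_t-F_{t+1}\ge\frac{\tau\sqrt{\rho_t}}{24}-\frac{\tau^2}{16}\ge\frac{\tau\sqrt{\rho_t}}{40}\ge\frac{F_t\sqrt{T\theta}}{80\,\omega}\ge\frac{F_t}{80T}.$$

As $F_1\le1+\theta\le2$, the value after $N$ regular steps is at most $2\theta$, and no further step can be completed. □

**Proposition 5 (Exits A and B)** *At exit A one obtains a descent vector or an $\varepsilon$-KKT point. At exit B one obtains a descent vector.*

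**Proof.** At exit A let $c=c^t$. Since $Z\ge1$, we have $P(c)\le8\theta$. Each exponential is at most $Z(c)$, so

$$(Qp(c))_i\ge-F_t-\tau b_i\ge-9\theta .$$

If $e^\top c\ge1$, then (6) gives $q(p(c/2))\le3\theta-5\theta\,e^\top c<0$, so $p(c/2)$ is a descent vector.

If $e^\top c<1$, then (6) gives $q(p(c))\le11\theta$. The mass of $p(c)$ is at least one, so its normalization has $Q$-gap at most $20\theta$. By (3) it is an $\varepsilon$-KKT point.

At exit B let $c_t=2\theta/(TF_t)$ for the $T$ flat steps and $c_t=0$ otherwise. Then $P(c)\le\theta$ and $F_t-2\theta\ge\frac34F_t$. Hence (6) gives $q(p(c))\le2\theta-3\theta<0$. □

At exit C, the coordinates in $S$ carry substantial mass and have large entries in the vectors $h_t$. We exploit this by rounding their mass at random and then adding those $z_t$ that correlate negatively with the rounding error.

**Proposition 6 (Exit C)** *Let $\mu=1+\frac12\sqrt{N/T}$. At exit C one can sample, without further products, a vector $u\ge y$ with*

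$$\mathbb E\max\{0,-q(\hat u)\}\ge\frac{\theta}{3\mu^2}.$$

**Proof.** Put $\alpha=\sqrt{\theta/N}$, and let $c_t=\alpha/\sqrt{\rho_t}$ for the $N$ saturated steps. The sum of the corresponding vectors $c_tz_t$ has mass at least $N\alpha/6$ on the final set $S$. It therefore dominates a vector $w\ge0$ that is supported on $S$ and has mass exactly $N\alpha/6$.

Let $\xi_i=\alpha\Pi_i-w_i$, where the $\Pi_i$ are independent Poisson variables with means $w_i/\alpha$. Then $\xi\ge-w$. Each $\xi_i$ has mean zero, variance $\alpha w_i$ and fourth cumulant $\alpha^3w_i$. The variances sum to $\theta/6$.

For a regular step $t$ define

$$Y_t=\xi^\top h_t/\sqrt{\rho_t},\qquad Y_t'=\xi^\top a_t,\qquad s_t^2=\mathbb E(Y_t')^2=\alpha\sum_iw_ia_{t,i}^2 .$$

For $i\in S$, the sum of $a_{t,i}^2$ over the regular steps is at least $600$. Thus $s^2:=\sum_ts_t^2\ge100\theta$.

The difference $Y_t-Y_t'$ has mean zero and is independent of $Y_t'$, so $\mathbb E|Y_t|\ge\mathbb E|Y_t'|$. Since $|a_{t,i}|\le2$, we have $\mathbb E(Y_t')^4\le3s_t^4+4\alpha^2s_t^2$. Hölder's inequality $s_t^2\le(\mathbb E|Y_t'|)^{2/3}(\mathbb E(Y_t')^4)^{1/3}$ now gives

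$$\mathbb E|Y_t|\ge\frac{s_t^2}{\sqrt{3s_t^2+4\alpha^2}}\ge\frac{s_t-\alpha}2 .$$

Put $\gamma_t=\sqrt\theta\,s_t/s$. Lemma 4 implies $\sum_ts_t\le\sqrt N\,s$, and so

$$\sum_t\gamma_t\,\mathbb E|Y_t|\ge\tfrac12\big(\sqrt\theta\,s-\theta\big)\ge\tfrac92\theta .\tag{7}$$

Set $c_t=\gamma_t/\sqrt{\rho_t}$ for regular steps with $Y_t<0$. Set $c_t=0$ for the other regular steps and for the flat steps. Let $u=p(c)+\xi$, which satisfies $u\ge y$.

For every outcome $P(c)\le N\alpha^2+\sum_t\gamma_t^2=2\theta$, so (6) gives $q(p(c))\le3\theta$. Also $\mathbb E\,q(\xi)\le\theta/6$. Since $\xi$ has mean zero,

$$2\,\mathbb E\,\xi^\top Qp(c)=2\sum_t\gamma_t\,\mathbb E\min\{Y_t,0\}=-\sum_t\gamma_t\,\mathbb E|Y_t| .$$

Together with (7), this yields $\mathbb E\,q(u)\le-\theta$.

It remains to normalize. By (5),

$$e^\top p(c)\le1+\frac{N\alpha+\sqrt{N\theta}}{4\sqrt{T\theta}}=\mu .$$

The variable $g=\max\{0,-q(\hat u)\}$ lies in $[0,1]$. Hence

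$$\theta\le\mathbb E\big[g\,(e^\top u)^2\big]\le2\mu^2\,\mathbb Eg+2\,\mathbb E(e^\top\xi)^2=2\mu^2\,\mathbb Eg+\theta/3 ,$$

which is the assertion. □

At exit C the method evaluates $q(u)$. The next phase starts from $\hat u$ if $q(u)\le0$, and from $y$ otherwise. The method stops when exit A delivers an $\varepsilon$-KKT point.

**Theorem 7 (Upper bound)** *Let $n\ge2$, $A\in\mathcal A_n$ and $0<\varepsilon\le\frac12$. From any starting point in $\Delta$, the method stops almost surely and returns an $\varepsilon$-KKT point. The expected number of products with $A$ is*

$$O\big(\varepsilon^{-4/3}\ln^{2/3}n\;\ln^2(1/\varepsilon)\big).$$

**Proof.** By Lemma 4 a phase uses at most $T+2N+3$ products. By (3) and Propositions 5 and 6, every phase that does not stop the method lowers $y^\top Ay$ by at least $\theta/\mu^2$ in conditional expectation. Since $|y^\top Ay|\le1$, the expected number of phases is at most $1+2\mu^2/\theta$. Finally, $\mu^2=O(\ln(1/\varepsilon))$ and $N=O(\varepsilon^{-1/3}\ln^{2/3}n\,\ln(1/\varepsilon))$. □

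## 3 A matching lower bound

### 3.1 Construction of hard instances

The instances contain a hidden descending path with about $1/\varepsilon$ positions. At logarithmic intervals the path is interrupted by a convex chain of length about $\varepsilon^{-1/3}$. Chains are the classical tool for lower bounds [10], and convex chains were inserted into a nonconvex one in [4].

Two further difficulties arise on the simplex. First, a little mass on almost optimal coordinates can cancel a descent direction while contributing almost nothing to the gap. A geometrically growing kernel will prevent this. Second, KKT points away from the path must be excluded, which is the role of the root coordinate below.

Fix $\eta=10^{-4}$. Let $M\ge110$ be a large absolute constant, and let the integer $L$ be large in terms of $M$. Until the end of Section 3.2, the constants in $O(\cdot)$ do not depend on $M$, $L$ or $n$. Put

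$$\kappa=8^{2-L},\qquad \zeta=M\kappa,\qquad \sigma=\kappa/M,\qquad \delta=\sigma/M^2,$$

$$\psi(0)=\psi(1)=0,\qquad \psi(d)=\min\{1,8^{d-L}\}\quad(d\ge2).$$

Let $k$ be the largest multiple of $3$ with $\sigma k^3\le M^{-2}$. Let $R$ be the largest integer for which $D=2LR+1$ satisfies $\zeta D\le\eta$.

**Nodes.** The *positions* are $1,\dots,D$. The positions $J_r=2Lr$, $1\le r\le R$, are *junctions*. Each junction carries an ordered *string* of $k$ nodes, and every other position carries one node. A node is *guarded* if it lies in the last two thirds of a string, or at one of the positions $J_r+1,\dots,J_r+L-1$. Let $\nu$ be the number of nodes.

**Coordinates.** Coordinate $0$ is the *root*, and coordinate $1$ is the node at position $1$. The remaining coordinates are divided into fixed blocks, one for each other node. We write $\pi_i$ for the position to which the block of $i$ belongs, and $\pi_1=1$.

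Each block contains a *candidate set*, of size $K$ if the node is guarded and of size one otherwise. One candidate is identified with the node. The other candidates are *decoys*, and the rest of the block consists of *dummies*. The number $K$ and these choices are arbitrary until Section 3.3.

Each coordinate $i\ne0$ has a *foot* $\ell_i\le\pi_i$ and an *offset* $o_i$:

$$(\ell_i,o_i)=\begin{cases}(\pi_i,0)&\text{for nodes, and for decoys at a junction,}\\ (J_r,\ \pi_i-J_r)&\text{for decoys with } J_r<\pi_i<J_r+L,\\ (\pi_i,L)&\text{for dummies.}\end{cases}$$

Put $d_{ij}=|\ell_i-\ell_j|+o_i+o_j$, also when $i=j$.

**The matrix.** On the coordinates other than the root, let $H'=V+B+\Lambda$. Here $\Lambda$ is the Laplacian of the graph that joins consecutive nodes of each string, and

$$V_{ij}=\psi(d_{ij}),\qquad B_{ij}=\begin{cases}\sigma\big(\beta_{ij}-\min\{\ell_i,\ell_j\}\big)&\text{if }d_{ij}<L,\\0&\text{otherwise.}\end{cases}$$

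The symmetric coefficients $\beta_{ij}$ are defined for $\pi_i\le\pi_j$ by

$$\beta_{ij}=\begin{cases}-\frac12&\text{if } d_{ij}=1\text{ and }\pi_i\text{ is not a junction,}\\ 1-\frac92\chi'_{ij}&\text{if } d_{ij}=1\text{ and }\pi_i\text{ is a junction,}\\ \frac23-\chi_i-\chi_j&\text{if } d_{ij}=0\text{ and }\pi_i\text{ is a junction,}\\ 0&\text{otherwise.}\end{cases}$$

In this formula $\chi_i=1$ if $i$ is a node in the first third of a string. Likewise $\chi'_{ij}=1$ if $i$ is a node in the last third of a string and $j$ is a node. Both indicators vanish otherwise.

Finally, extend $H'$ to a symmetric matrix $H$ by $H_{00}=\eta$ and $H_{0i}=r_i$, where

$$r_1=\eta/2,\qquad r_i=2\eta+\zeta\pi_i\quad(i\ne0,1).$$

We note the bounds

$$|\beta_{ij}|\le4,\qquad B_{ij}\le4\sigma,\qquad |B_{ij}|\le\eta/10,\qquad \eta/2\le r_i\le3\eta,\qquad |H_{ij}|\le3 .$$

Let $u_q$ be the uniform distribution on the nodes at position $q$. Then $\Lambda u_q=0$, and

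$$u_q^\top H'u_q=-\sigma q,\qquad u_q^\top H'u_{q+1}=-\sigma q-\sigma/2 .\tag{8}$$

Every index set $I$ used in Section 3.2 contains each string entirely or not at all. For such sets, $w_I^\top\Lambda w\ge0$ for every vector $w$.

### 3.2 Location of the approximate KKT points

Throughout this subsection, $y\in\Delta$ satisfies $\operatorname{gap}_H(y)\le\delta$. We write $y=(y_0,(1-y_0)w)$, where $w$ is a probability vector.

**Lemma 8 (Coarse bounds)** *We have $y_0\le\frac45$ and $w^\top Vw\le100\eta$.*

**Proof.** Suppose that $y_0>\frac45$, and let $I$ consist of all coordinates except $0$ and $1$. Then

$$y_I^\top Hy\ge(2\eta y_0-\eta/10)\,y(I)\ge1.5\,\eta\,y(I),\qquad (Hy)_0\le1.4\,\eta .$$

By Proposition 1, $y(I)\le10\delta/\eta$. It follows that $(Hy)_1\le y_0\eta/2+O(\sigma)$, whereas $(Hy)_0\ge y_0\eta$. Transferring the mass of the root to coordinate $1$ contradicts Proposition 1 for large $L$.

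The second assertion follows from

$$(1-y_0)^2\big(w^\top Vw-\eta/10\big)\le y^\top Hy\le(Hy)_0+\delta\le3\eta+\delta .\qquad□$$

Put $\lambda=y_0/(1-y_0)\le4$. For $0\le z\le w$ and $z'\ge0$ of equal mass, Proposition 1 now gives

$$(z-z')^\top(H'w+\lambda r)\le25\delta .\tag{9}$$

Let $p$ be a median foot, so that $\{i:\ell_i\le p\}$ and $\{i:\ell_i\ge p\}$ both have $w$-mass at least $\frac12$. Define

$$d_i=|\ell_i-p|+o_i,\qquad G=\sum_iw_i\psi(d_i)=u_p^\top Vw .$$

We have $d_{ij}=d_i+d_j$ whenever $\ell_j\le p\le\ell_i$.

**Lemma 9 (Concentration)** *We have $G=O(\delta)$ and $y_0=O(\delta)$.*

**Proof.** *Far coordinates.* The median property gives $(Vw)_i\ge\psi(d_i)/2$, so $G\le200\eta$ by Lemma 8. Call $i$ *far* if $d_i\ge L-1$; then $(Vw)_i\ge\frac1{16}$. Transfer the far mass to $u_p$. The left side of (9) is at least that mass times

$$\tfrac1{16}-200\eta-\eta/5-12\eta>0.04 .$$

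Hence the far mass is $O(\delta)$.

*The matrix $B$.* Let $a$ be a node at a position $q$ with $|q-p|\le1$, and let $i,j$ not be far. Then $d_{aj}<L$. Whether or not $d_{ij}<L$, we have $B_{ij}-B_{aj}\ge-\sigma(d_i+9)$. Also $\sigma(d+9)\le\psi(d)/10$ for $2\le d\le L$. So for every set $I$,

$$(w_I-w(I)u_q)^\top Bw\ge-10\sigma\,w(\{i\in I:d_i\le1\})-\tfrac1{10}\sum_{i\in I}w_i\psi(d_i)-O(\delta).\tag{10}$$

*Contraction towards $p$.* For $s\in\{-1,0,1\}$ let

$$I_s=\{i:\operatorname{sign}(\ell_i-p)=s,\ d_i\ge2\},\qquad G_s=\sum_{i\in I_s}w_i\psi(d_i).$$

If $I_s$ is nonempty, transfer its mass to $u_{p+s}$. We estimate the contribution of $V$, first for $s=1$.

A column $j$ with $\ell_j\le p$ contributes $\psi(d_i+d_j)-\psi(d_j+1)\ge0$ to row $i\in I_1$. This is at least $\frac78\psi(d_i)$ if $j$ is not far, and such columns have mass at least $0.49$.

A column $j$ with $\ell_j>p$ contributes at least $-\psi(d_j-1)$. This is at least $-\psi(d_j)/8$ if $j$ is not far.

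The total is therefore at least $(\frac78\cdot0.49-\frac18)G_1-O(\delta)$. The case $s=-1$ is symmetric. For $s=0$, every column contributes $\psi(d_i+d_j)-\psi(d_j)$, so the same bound holds. Adding (10) and the nonnegative contribution of $\Lambda$, we obtain

$$(w_{I_s}-w(I_s)u_{p+s})^\top H'w\ge\tfrac1{10}G_s-O(\delta).$$

For $s\ge0$ the contribution of $r$ to (9) is nonnegative, because $r_i$ increases with $\pi_i$ and $\pi_i\ge\ell_i$. For $s=-1$ it is at least $-3\eta\lambda$. Therefore

$$G_0+G_1=O(\delta),\qquad G_{-1}\le150\,\eta\,y_0+O(\delta).\tag{11}$$

*The root.* Suppose that $y_0\ge10^{-3}$ and $p\ge2$. Transfer the mass of $\{i:\ell_i\ge p\}$ to $u_{p-1}$. The term $\lambda r$ contributes at least $10^{-3}\zeta/2$ to (9).

In $V$, the columns with $\ell_j<p$ contribute nonnegatively. Each other column contributes at least $-\psi(d_j+1)\ge-\kappa-8\psi(d_j)$. Using (10) and (11), we get $10^{-3}\zeta/2\le\kappa+O(\sigma)$. This is false for large $M$.

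So either $y_0<10^{-3}$, or $p=1$ and $G_{-1}=0$. Now $u_p^\top Hy\le y_0\,r^\top u_p+G+4\sigma$. This is at most $0.153\,\eta+O(\sigma)$ in the first case and at most $y_0\eta/2+O(\sigma)$ in the second.

On the other hand, $(Hy)_0\ge\eta/2+y_0\eta/2$. In both cases $(Hy)_0-u_p^\top Hy\ge\eta/4$, and Proposition 1 gives $y_0=O(\delta)$. Then (11) gives $G=O(\delta)$. □

**Theorem 10 (All approximate KKT points lie at the end of the path)** *If $y\in\Delta$ and $\operatorname{gap}_H(y)\le\delta$, then $y$ has mass at least $\frac12$ on the node at position $D$.*

**Proof.** Put $h=H'w+\sigma p\,e$. By (9) and Lemma 9, every transfer satisfies

$$(z-z')^\top h\le O(\delta).\tag{12}$$

The coordinates with $d_i\le1$ form four groups, some of which may be empty. Three groups consist of the coordinates of offset zero at positions $p-1$, $p$ and $p+1$. Let their masses be $m_-$, $m_0$ and $m_+$. The fourth consists of the decoys with foot $p$ and offset one; let its mass be $m_*$. All other coordinates together have mass at most $G/\kappa=O(M^{-3})$.

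For $d_i\le1$ and $d_j\ge2$ we have $|H'_{ij}+\sigma p|=O(\psi(d_j))$. So the coordinates outside the four groups contribute only $O(\delta)$ to $h_i$.

Suppose that one of the three positions, say $q$, is a junction. Let $z$ be the restriction of $w$ to its group and let $m=e^\top z$. Let $x$ be the part of $z$ on the string, and let $m^\circ$ be the mass of $z$ on decoys. Put $\xi=\|x-(e^\top x)u_q\|_1$. Any two entries of $x$ on the string differ by at most $\sqrt{k\,x^\top\Lambda x}$. Hence $x^\top\Lambda x\ge\xi^2/k^3$.

Within this group, the rows of $V+B$ differ only through $\beta$. A decoy row of $\beta$ exceeds the average node row by $\frac13$ on the group itself and by $\frac32$ on the node at $q+1$. Elsewhere they agree. Thus

$$(z-mu_q)^\top h\ge\frac{\xi^2}{k^3}-4\sigma\xi+\frac\sigma3(m^\circ)^2\ge\frac{\xi^2}{2k^3}+\frac\sigma3(m^\circ)^2-8\delta ,\tag{13}$$

where we used $\sigma^2k^3\le\delta$. By (12), $\xi=O(M^{-2})$ and $m^\circ=O(M^{-1})$. So $\|z-mu_q\|_1=O(M^{-1})$.

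Write $h(q)=u_q^\top h$. Let $q,q'$ be among the three positions, and let $m$ be the mass of the group at $q$. By (12), and by (13) if $q$ is a junction,

$$m\,\big(h(q)-h(q')\big)\le O(\delta).\tag{14}$$

Using (8), we obtain the following values up to errors $O(\sigma/M)$, whenever the position or decoy concerned exists:

$$\begin{aligned}h(p-1)&=\sigma m_-+\tfrac\sigma2m_0+(\kappa+\sigma)(m_++m_*),\\ h(p)&=\tfrac\sigma2m_--\tfrac\sigma2m_++\sigma m_*,\\ h(p+1)&=(\kappa+\sigma)m_--\tfrac\sigma2m_0-\sigma m_++\kappa m_*,\\ h_i&=(\kappa+\sigma)m_-+\sigma m_0+\kappa(m_++m_*)\qquad(i\text{ in the fourth group}).\end{aligned}$$

For large $M$, the first and the last value exceed $h(p)$ by at least $\sigma/4$. By (12) and (14), $m_-+m_*=O(M^{-2})$.

If $p<D$, it follows that $h(p)-h(p+1)\ge\sigma/4$. Then (14) gives $m_0=O(M^{-2})$, so $m_+>\frac12$. This contradicts the choice of $p$. Hence $p=D$ and $m_0=1-O(M^{-2})$. Since $D$ is not a junction and $y_0=O(\delta)$, the theorem follows. □

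### 3.3 Hiding the path

From now on, every block has at least $K^4$ coordinates. Independently in each block, the candidate set is chosen uniformly, and the node is chosen uniformly from the candidate set.

We disclose these choices in $R$ stages of $k/3+1$ steps each. The first step of stage $r$ discloses:

- all nodes at positions below $J_r$;
- the first third of the string at $J_r$;
- the candidate sets of the guarded nodes at positions $J_r,\dots,J_r+L-1$.

The remaining $k/3$ steps disclose the middle third of that string in order, one node per step.

After step $t$, every coordinate has a *provisional status*. Members of undisclosed candidate sets count as dummies. An undisclosed node in a disclosed candidate set counts as a decoy, and we call such a node *exposed*.

Let $H^{(t)}$ be defined like $H$ from the provisional statuses, with disclosed nodes keeping their true diagonal entries in $\Lambda$. It depends only on steps $1,\dots,t$. Let $U_t$ be the set of coordinates whose provisional status after step $t$ is wrong.

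**Lemma 11 (Slow disclosure)** *Let $v$ be a unit vector that depends only on steps $1,\dots,t-1$ and on independent randomness. Then $\mathbb E\|(H-H^{(t)})v\|^2\le144\,\nu^2/K$.*

**Proof.** We first show that $H-H^{(t)}$ vanishes outside $U_{t-1}\times U_{t-1}$. It suffices to compare the entries with $i\notin U_{t-1}$ and $j\in U_t$. The rows of the root and of the dummies do not depend on any status. For any other such $i$ we have $\ell_i\le J$, where $J$ is the junction of the stage containing step $t$. There are three cases.

- If $\pi_j\ge J+L$, then $d_{ij}\ge L$ under both statuses of $j$, and both entries equal $1$.
- If $J<\pi_j<J+L$, then $j$ is an exposed node. Both statuses give the same $d_{ij}$ and the same $\min\{\ell_i,\ell_j\}$. They also give the same $\beta_{ij}$, because the last third of the string at $J$ lies in $U_t$.
- If $\pi_j=J$, then $j$ is an exposed node of the string. Off the diagonal, its status affects only the entries with its neighbours on the string and with the node at $J+1$. All of these lie in $U_{t-1}$.

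Next let $j$ be exposed after step $t-1$, and let $i\in U_{t-1}$ be a decoy. Then $i$ belongs to a later stage. Junctions are $2L$ apart, so $d_{ij}\ge L$ in both matrices. Hence column $j$ of $H-H^{(t)}$ is supported on nodes, and its norm is at most $6\sqrt\nu$. Every other column has norm at most $6\sqrt{\nu K}$.

The expected sum of $v_j^2$ over the exposed nodes is at most $1/K$. Over the rest of $U_{t-1}$ it is at most $K^{-3}$. These two sets have at most $\nu$ and $\nu K$ elements. The Cauchy–Schwarz inequality now bounds the expectation by $72(\nu^2/K+\nu^2K^2\cdot K^{-3})$. □

In one *round*, an algorithm submits several vectors in $\mathbb R^n$, which may depend on all earlier rounds, and receives their products with $A$.

**Theorem 12 (Lower bound)** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-100}$. Consider a randomized algorithm that uses at most*

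$$c\,\varepsilon^{-4/3}/\ln(1/\varepsilon)$$

*rounds, with at most $n^{1/10}$ products per round. Then there is an $A\in\mathcal A_n$ for which its output is an $\varepsilon$-KKT point with probability at most $\frac1{10}$.*

**Proof.** Fix $M$ as in Section 3.2, and take the largest $L$ with $\delta\ge8\varepsilon$. Then $\delta<64\varepsilon$. For a suitable $c$, the number $t^*=R(k/3+1)$ of steps satisfies

$$c\,\varepsilon^{-4/3}/\ln(1/\varepsilon)\le t^*\le\nu\le\varepsilon^{-4/3}.$$

With $K=\lfloor n^{1/5}\rfloor$ there are enough coordinates for blocks of size at least $K^4$. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in $n\ge\varepsilon^{-100}$.

Let $s=\delta/(20\sqrt{\ln n})$. Let $W$ be a symmetric matrix, independent of $H$, whose entries are independent $\mathcal N(0,s^2)$ above the diagonal and $\mathcal N(0,2s^2)$ on it. Put $A=(H+W)/4$.

With probability $1-o(1)$, all $|W_{ij}|\le\delta/4$. On this event $A\in\mathcal A_n$ and $\operatorname{gap}_H\le4\operatorname{gap}_A+\delta/2$. By Theorem 10, every $\varepsilon$-KKT point of $A$ then has mass at least $\frac12$ on the last node. It suffices to show that the output has this property with probability $o(1)$.

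We may assume that the queries $v_1,v_2,\dots$ are orthonormal. Let $P_j$ be the projector onto the orthogonal complement of $v_1,\dots,v_{j-1}$. Since $A$ is symmetric, the new information in the $j$th answer is $P_j(H+W)v_j$. By orthogonal invariance of $W$, conditionally on $H$ and the past,

$$P_jWv_j\sim\mathcal N\big(0,\ s^2(P_j+v_jv_j^\top)\big).$$

This is the standard fact on adaptive queries to a Gaussian matrix; see [11].

Consider a reference experiment in which a query $v_j$ of round $t$ is answered by $P_jH^{(t)}v_j$ plus fresh noise with this law. There, the queries of round $t$ depend only on steps $1,\dots,t-1$ and on independent randomness, so Lemma 11 applies. The last node is still uniform in its candidate set after step $t^*$. Hence the output gives it mass at least $\frac12$ with probability at most $2/K$.

Now compare the joint laws of $H$ and the transcript in the two experiments. By the chain rule, the Kullback–Leibler divergence of the reference law from the true law is at most

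$$\sum_{t}\ \sum_{j\text{ in round }t}\frac{\mathbb E_{\rm ref}\|(H-H^{(t)})v_j\|^2}{2s^2}\le\frac{72\,\nu^3n^{1/10}}{Ks^2}=O\big(\varepsilon^{-6}n^{-1/10}\ln n\big)=o(1).$$

By Pinsker's inequality, the probability in the true experiment is at most $2/K+o(1)=o(1)$. Averaging over the realizations with all $|W_{ij}|\le\delta/4$ gives the required matrix. □

## 4 Algorithmic aspects of the unconstrained formulations

Say that $x\ne0$ *solves* a formulation in (2) to accuracy $\varepsilon$ if $Xx/\|x\|^2$ is an $\varepsilon$-KKT point of (1). For $\Psi$, fix any $\gamma>\frac12$; this choice is valid for every $A\in\mathcal A_n$.

**Theorem 13 (Complexity of the quotient and quartic formulations)** *For $A\in\mathcal A_n$, the following holds for each of the functions $f$ and $\Psi$.*

*(a) For $n\ge2$ and $0<\varepsilon\le\frac12$, accuracy $\varepsilon$ can be reached with an expected number $O(\varepsilon^{-4/3}\ln^{2/3}n\,\ln^2(1/\varepsilon))$ of evaluations of the function and its gradient.*

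*(b) For small $\varepsilon$ and $n\ge\varepsilon^{-100}$, every randomized method that reaches accuracy $\varepsilon$ with probability above $\frac1{10}$ on all instances needs $\Omega(\varepsilon^{-4/3}/\ln(1/\varepsilon))$ rounds. This holds even if each round contains $\frac12n^{1/10}$ evaluations of the function, its gradient and Hessian-vector products.*

**Proof.** Start the method of Section 2 at $e/n$. Then all vectors that it multiplies by $A$ are strictly positive, and they can be scaled into $\Delta$. For such a $y$ and $x_i=\sqrt{y_i}$,

$$\nabla f(x)=2X\big(Ay-2f(x)e\big),\qquad \nabla\Psi(x)=X\big(Ay+2(\gamma-1)e\big).$$

Since $X$ is invertible, one evaluation determines $Ay$. So (a) follows from Theorem 7.

Conversely, the value and gradient at $x$, and the product of the Hessian with a vector $d$, are determined by the two products $AXx$ and $AXd$. So (b) follows from Theorem 12. □

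Part (b) covers the multi-start Barzilai–Borwein scheme of [2], with the runs executed in parallel. Its proof applies to every other formulation whose evaluations cost a bounded number of products with $A$. Thus the two formulations of [2] have the same worst-case exponent in high dimension, and no formulation of this kind has a smaller one.

Three limitations remain. The method solves a convex auxiliary problem in at most $T+2N$ variables at each step, and we make no claim about its running time or numerical performance. Its output satisfies only first-order conditions, in the sense of Section 1.2. Finally, the lower bound requires the dimension to be a large polynomial in $1/\varepsilon$. We do not know the complexity in smaller dimensions, nor whether a deterministic method can attain the exponent $4/3$.
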